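# BOUNDS ON THE SIZE OF REGRET CERTIFICATES FOR THE ADVERSARIAL TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

Abstract. Consider the two-armed bandit with $\{0,1\}$ losses, an oblivious adversary, horizon $T$ and regret against the best fixed arm. A lower bound on its minimax regret can be certified by a distribution on a list of loss matrices. We bound the regret that $s$ matrices can certify, for $2\le s\le 2^T$. Without a switching cost it is $\Theta(\sqrt{\log s})$, so a certificate within a constant factor of the value needs $2^{\Omega(T)}$ matrices. With a unit switching cost it is $\Theta(s)$ for $s\le\sqrt T$, and then it stalls: it lies between $\sqrt T/8$ and $O(\sqrt{T\log T})$ throughout $\sqrt T\le s\le 2^{T^{1/4}}$. For $s\ge\sqrt T$ it is $\Omega((T\log s)^{1/3}/\log T)$ and $O(T^{1/2}(\log s)^{1/6}\log^{1/3}T)$. A constant-factor certificate for this game therefore needs $2^{\Omega(T/\log^8T)}$ matrices. The bounds leave a polynomial gap at intermediate sizes. We also determine the value of the delayed-commitment family at every horizon: it lies between $\sqrt{T/2}$ and $\sqrt{T/2}+2$.

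## 1. Introduction

The minimax regret of the two-armed adversarial bandit has order $\sqrt T$ [2]. With a unit cost for each change of arm, it has order $T^{2/3}$ up to logarithms [1, 5, 6]. A preprint of Korea Superintelligence Labs [8] computes both values exactly at the first few horizons. Each of its lower bounds is certified by an explicit distribution on a short list of loss matrices: twenty for the plain game at $T=4$, and twelve for the switching-cost game at $T=7$.

The bandit adversaries found there for the switching-cost game use *delayed commitment*. Both arms lose for a while, and then one arm wins until the end. The authors close by asking whether optimal adversaries always look like this, and what the best weights are.

We study how far any certificate of a given size can go. Equivalently, we ask for the minimax regret of a learner who is told that the loss matrix is one of $s$ given matrices.

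**Results.** Let $V_s^{\mathrm B}(T)$ and $V_s^{\mathrm{sw}}(T)$ be the largest regret certified by at most $s$ matrices under bandit feedback, without and with the switching cost. Throughout, $T\ge2$, $2\le s\le2^T$ and $h=\log_2s$. The letters $c,C$ denote positive absolute constants.

In the plain game, $V_s^{\mathrm B}(T)=\Theta(\sqrt h)$, and the order is the same under full information (Theorem 4.1). Table 1 shows how differently the switching-cost game behaves.

| Size | Lower bound | Upper bound |
|---|---|---|
| $s\le\sqrt T$ | $s/8$ | $3s$ |
| $\sqrt T\le s\le2^{T^{1/4}}$ | $\sqrt T/8$ | $C\sqrt{T\ln T}$ |
| $\sqrt T\le s\le2^T$ | $c(Th)^{1/3}/\ln T$ | $CT^{1/2}h^{1/6}\ln^{1/3}T$ |

TABLE 1. Bounds on $V_s^{\mathrm{sw}}(T)$, from Proposition 5.1 and Theorems 5.3–5.5.

The second row is a plateau. Delayed commitment certifies $\sqrt{T/2}+O(1)$ with $2T$ matrices (Proposition 5.2). No list of up to $2^{T^{1/4}}$ matrices, whatever its shape, improves on this by more than a factor $O(\sqrt{\ln T})$.

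By the third row, the plateau has ended once $h$ exceeds $\sqrt T$ by a suitable power of $\ln T$. Reaching a constant fraction of the minimax value takes $h=\Omega(T/\ln^8T)$ (Corollary 5.6). Certificates that list their matrices, as those of [8] do, must therefore grow almost exponentially, even if exactness is given up.

**What is not claimed.** We count matrices in the support; a distribution with large support may still have a short description. We do not determine the order of $V_s^{\mathrm{sw}}(T)$ for $h=T^\gamma$ with $1/4<\gamma<1$. There our best bounds differ by a factor of at most $T^{1/12}$, up to logarithms. The constants are not optimised, and no new exact value at a small horizon is obtained.

## 2. The games

2.1. **Losses and regret.** We use the conventions of [8]. A loss matrix $\ell$ assigns $\ell_t(a)\in\{0,1\}$ to each *entry* $(t,a)$, where $1\le t\le T$ and $a\in\{0,1\}$. It is fixed before play. In each round the learner chooses an arm and sees that entry, or both entries under full information. Regret is expected cost minus $\min_a\sum_t\ell_t(a)$. In the plain game the cost is the total loss. In the switching-cost game, which we consider only under bandit feedback, each switch costs one more unit, and the first round counts as a switch.

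2.2. **The value of a list.** A *mixture* is a probability distribution on loss matrices. Its *value* is the least expected regret of a learner against it, and is attained by a deterministic learner. We write $V_s^{\mathrm B}(T)$, $V_s^{\mathrm F}(T)$ and $V_s^{\mathrm{sw}}(T)$ for the largest value of a mixture on at most $s$ matrices in the plain bandit, plain full-information and switching-cost games.

For a list $\mathcal F$, let $U(\mathcal F)$ be the least worst-case switching-cost regret over $\mathcal F$ of a randomised learner. The minimax theorem gives

$$V_s^{\mathrm{sw}}(T)=\max_{|\mathcal F|\le s}U(\mathcal F).$$

## 3. Learners against a known list

3.1. **Experiments on one block.** Fix $\mathcal F$ with $|\mathcal F|\le2^h$. Divide time into blocks of length $L$, padding the last block with zero losses. Padding can only increase the learner's cost.

At the start of a block, let $\mathcal V\subseteq\mathcal F$ consist of the matrices consistent with all observations so far. Let $\mathcal V^a$ consist of those members of $\mathcal V$ that agree with the true matrix $\ell$ on arm $a$ throughout the block. Put

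$$\kappa_a=\log_2\frac{|\mathcal V|}{|\mathcal V^a|},\qquad\kappa=\kappa_0+\kappa_1.$$

Let $D$ be the loss of arm 1 in the block minus that of arm 0.

An *experiment* is a randomised rule, depending on $\mathcal V$, that plays the block and outputs numbers $Z$ and $\beta\ge0$ computed from its observations. Its *excess* $\mathrm{ex}$ is its expected cost, not counting a switch in the block's first round, minus the average of the two arms' losses in the block. It is *$(\eta,B)$-good*, where $\eta,B>0$, if for every $\mathcal V$ and every $\ell\in\mathcal V$:

- (E1) $|Z|+\beta\le1/(8\eta)$ always;
- (E2) $|\mathbb EZ-D|\le\mathbb E\beta$;
- (E3) $\mathrm{ex}+4\mathbb E\beta+16\eta\,\mathbb E(|Z|+\beta)^2\le3+B\kappa$.

The excess may be negative. An experiment can thus pay for the variance of $Z$ by doing better than the average arm.

**Lemma 3.1** (From experiments to regret)**.** *If an $(\eta,B)$-good experiment exists for blocks of length $L$, then*

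$$U(\mathcal F)\le1+\frac{\ln T}{2\eta}+2\lceil T/L\rceil+Bh.$$

*Proof.* Define

$$r(z)=\frac1{2(1+\eta|z|)},\qquad\Phi(z)=\frac{|z|}2-\frac{\ln(1+\eta|z|)}{2\eta}.$$

Let $\sigma=1$ if $z\ge0$ and $\sigma=-1$ otherwise. Then $\Phi'=\sigma(\frac12-r)$ and $\Phi''=2\eta r^2$.

The learner keeps a number $z$, initially 0. Call arm 0 the leader if $z\ge0$, and arm 1 otherwise. In each block, with $r=r(z)$, the learner

- runs the experiment with probability $r/2$;
- plays the leader throughout with probability $1-5r/4$;
- plays the other arm throughout with probability $3r/4$.

It then adds $g$ to $z$, where $g=2(Z-\sigma\beta)/r$ after an experiment and $g=0$ otherwise.

Given the past, its expected cost in the block exceeds the average loss of the arms by at most $1+\frac r2\mathrm{ex}-\Phi'(z)D$. The best arm beats the average by $\frac12|\sum D|$, the sum being over blocks. Let $\theta=\pm\frac12(1-1/T)$ have the sign of $\sum D$. Since $|\sum D|\le T$, the regret is at most

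$$1+\lceil T/L\rceil+\mathbb E\sum\Big[(\theta-\Phi'(z))D+\frac r2\mathrm{ex}\Big].\tag{3.1}$$

Condition on the past again. By (E2), $0\le\sigma(D-\mathbb Eg)\le2\mathbb E\beta$. Also $\sigma(\theta-\Phi'(z))\le r$. Hence

$$(\theta-\Phi'(z))D\le(\theta-\Phi'(z))\mathbb Eg+2r\,\mathbb E\beta.$$

By (E1), $\eta|g|\le\frac12(1+\eta|z|)$, so $\Phi''\le8\eta r^2$ between $z$ and $z+g$. With $\Psi(z)=\theta z-\Phi(z)$, Taylor's theorem gives

$$(\theta-\Phi'(z))\mathbb Eg\le\mathbb E[\Psi(z+g)-\Psi(z)]+8\eta r\,\mathbb E(|Z|+\beta)^2.$$

We have $\Psi(0)=0$, and $\Psi\le(\ln T)/(2\eta)$ because $\ln(1+y)\le\ln T+y/T$ for $y\ge0$. By (E3), the expected sum in (3.1) is therefore at most

$$\frac{\ln T}{2\eta}+\mathbb E\sum\frac r2(3+B\kappa).$$

Finally, $r\le\frac12$, so each arm is played throughout the block with probability at least $3r/4$. Thus $\log_2|\mathcal V|$ falls by at least $3r\kappa/4$ in expectation. Its total fall is at most $h$, so $\mathbb E\sum r\kappa\le4h/3$. □

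3.2. **Tracking both arms.** The *majority forecast* of a set of matrices is their entrywise majority, with ties resolved as 0. If it is wrong at an entry, at most half of the set agrees with $\ell$ there.

Divide a block into $n$ windows of length $W$, so that $L=nW$. A subscript $w$ denotes a sum over window $w$. Put

$$\Delta_w=\ell_w(1)-\ell_w(0),\qquad G=\sum_w|\Delta_w|.$$

The following routine, called *tracking*, may start at any window and runs to the end of the block. Initially set $\mathcal V_0=\mathcal V_1=\mathcal V$. At the start of each window, forecast arm $a$ by the majority of $\mathcal V_a$. Play the arm with the smaller forecast sum, except for one *probe*, in which the learner plays a uniformly random one of the window's $2W$ entries. If the probe is on arm $a$, delete from $\mathcal V_a$ the matrices that it contradicts.

Let $e$ be the total number of wrong forecast entries in the tracked windows, and let $k$ be the number of probes that hit one. Set $e=k=0$ if tracking is not run.

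**Lemma 3.2** (The cost of tracking)**.** *We have $k\le\min(n,\kappa)$ and, conditionally on the play before tracking starts, $\mathbb Ee=2W\,\mathbb Ek\le2W\kappa$. The cost of tracking, including a switch on entry, is at most*

$$\sum_{w\text{ tracked}}\min_a\ell_w(a)+4n+e.$$

*Proof.* A probe that hits a wrong entry on arm $a$ at least halves $\mathcal V_a$, which always contains $\mathcal V^a$. There are thus at most $\kappa_a$ such probes. In a window with $e_w$ wrong entries, the probe hits one with probability $e_w/(2W)$. The chosen arm loses at most $\min_a\ell_w(a)+e_w$ there. The probe adds at most one loss, and the window has at most three switches. □

## 4. The plain game

**Theorem 4.1** (The order at every size)**.** $\ \sqrt h/5\le V_s^{\mathrm F}(T)\le V_s^{\mathrm B}(T)\le42\sqrt h$.

*Proof.* For the lower bound use Cover's adversary [4] in the first $m=\lfloor h\rfloor$ rounds: each is independently $(1,0)$ or $(0,1)$ with equal probabilities. Later losses are zero. The value is $\frac12\mathbb E|\Sigma|$, where $\Sigma$ is a sum of $m$ fair signs. Hölder's inequality and $\mathbb E\Sigma^4\le3m^2$ give $\mathbb E|\Sigma|\ge\sqrt{m/3}$, and $m\ge h/2$. The middle inequality holds because a learner may ignore observations.

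For the upper bound, fix a mixture and let $a^*=a^*(\ell)$ be a best arm. Condition on the history before round $t$. Name the arms $a,b$ so that $p=\Pr(a^*=b)\le\frac12$. If $p=0$, play $a$ at no regret. Otherwise, for each arm $i$ put

$$\mu_i=\mathbb E\ell_t(i),\qquad\nu_i=\mathbb E[\ell_t(i)\mid a^*=b],$$
$$v_i=\min(\mu_i,1-\mu_i),\qquad\varepsilon_i=|\nu_i-\mu_i|,\qquad I_i=\frac{\varepsilon_i^2}{v_i+\varepsilon_i},$$

with $0/0=0$. The learner will play $b$ with a probability $q\le\frac12$. Set

$$J=\sqrt p\,\big(qI_b+(1-q)I_a\big),\qquad K=qv_b+(1-q)v_a.$$

*Two budgets.* The bit seen on arm $i$ has entropy at least $2v_i$ bits. The chain rule gives $\mathbb E\sum_tK\le h/2$.

If $p'$ is the posterior probability of $a^*=b$ after playing $i$, Bayes' rule gives

$$\sqrt p-\mathbb E\sqrt{p'}=\frac{\sqrt p}2\Big[(\sqrt{\mu_i}-\sqrt{\nu_i})^2+(\sqrt{1-\mu_i}-\sqrt{1-\nu_i})^2\Big]\ge\frac{\sqrt p\,I_i}8.$$

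Also $\mathbb E\sqrt{1-p'}\le\sqrt{1-p}$. Since $\sqrt p+\sqrt{1-p}\in[1,\sqrt2]$, we get $\mathbb E\sum_tJ\le4$.

*One round.* Let $\lambda=2\sqrt h\ge2$, $\Lambda=\lambda J+K/\lambda$ and $\delta=\mu_b-\mu_a$. The round's expected regret is

$$q\delta+p(\nu_a-\nu_b)\le p\varepsilon_a+\Gamma,\qquad\Gamma=q\delta+p\min(\varepsilon_b-\delta,\mu_a).$$

For nonnegative numbers, $\varepsilon^2\le I(v+j\varepsilon)$ implies $\varepsilon\le jI+\sqrt{Iv}$, and so

$$p\varepsilon\le jpI+\frac{\lambda p^2I}2+\frac v{2\lambda}.\tag{4.1}$$

Taking $j=1$ gives $p\varepsilon_i\le\lambda\sqrt p\,I_i+v_i/\lambda$. In particular $p\varepsilon_a\le2\Lambda$. We choose $q$ so that $\Gamma\le3\Lambda$.

1. If $\delta\le0$, take $q=\frac12$. Then $\Gamma\le p\varepsilon_b\le2\Lambda$.
2. If $\delta>0$, $\mu_a\le\frac12$, and either $p\le1/\lambda$ or $\varepsilon_b\le\delta$, take $q=0$. Then $\Gamma\le v_a/\lambda\le\Lambda$.
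3. Otherwise take $q=\max(p,1/\lambda)$. If $\mu_a\le\frac12$, then $q=p$ and $v_b\le v_a+\delta\le v_a+\varepsilon_b$. If $\mu_a>\frac12$, then $\delta\le v_a$ and $v_b\le v_a$. In both cases $(q-p)\delta\le v_a/\lambda$ and $\varepsilon_b^2\le I_b(v_a+2\varepsilon_b)$. Both $p$ and $\lambda p^2$ are at most $\lambda q\sqrt p$. So (4.1) gives $\Gamma\le\frac52\lambda J+3v_a/(2\lambda)\le3\Lambda$.

The total regret is at most $5(4\lambda+h/(2\lambda))\le42\sqrt h$. □

## 5. The game with a switching cost

Let $\mathcal D_T$ be the delayed-commitment family. A member is given by a round $u\in\{1,\dots,T\}$ and an arm. That arm has loss 0 from round $u$ on, and all other entries equal 1.

Suppose that a deterministic learner who sees only losses switches in rounds $1=t_1<\dots<t_N$, and set $t_{N+1}=T+1$. If $t_i\le u<t_{i+1}$ and the winning arm is uniform, its expected regret is at least

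$$i+\tfrac12(t_{i+1}-u).\tag{5.1}$$

Indeed, it has paid for $i$ switches by round $u$. With probability $\frac12$ it then stays on the losing arm through round $t_{i+1}-1$.

**Proposition 5.1** (Short lists)**.** $\ \min(s/8,\sqrt T/4)\le V_s^{\mathrm{sw}}(T)\le3s$.

*Proof.* Let $m=\lfloor\min(s/2,\sqrt T)\rfloor$. Divide the first $m^2$ rounds into $m$ stretches of length $m$. Choose the winning arm uniformly, and let $u$ be the first round of a uniform stretch. If the $j$th stretch contains some $t_i$ after its first round, that switch contributes $(m-j)/m$ to the expectation of (5.1). Otherwise the stretch contributes at least $\frac1m\cdot\frac m2$ through the second term. With the opening switch, the value is at least

$$1+\sum_{j=1}^m\frac{m-j}{2m}\ge\frac{m+1}4.$$

For the upper bound, find the next round in which two matrices consistent with the observations differ. Until then the losses are known, so play the arm with the smaller total on that stretch. In that round, play an entry on which they differ, which eliminates a matrix. Repeat. There are at most $s$ stretches and $s-1$ such rounds. Each costs at most one switch, and each such round costs at most one further unit of regret. □

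**Proposition 5.2** (The value of delayed commitment)**.** *We have*

$$\sqrt{T/2}\le U(\mathcal D_T)\le\sqrt{T/2}+2.$$

*The lower bound is certified by a uniform winning arm and the weights $\Pr(u\ge t)=\sqrt{(T+1-t)/T}$.*

*Proof.* Write $u=T+1-\lceil T\xi^2\rceil$ with $\xi$ uniform on $(0,1]$. For a given $i$ put $x=\sqrt{T+1-t_i}$, $y=\sqrt{T+1-t_{i+1}}$ and $d=x-y$. The $i$th switch and the wait on $t_i\le u<t_{i+1}$ contribute to the expectation of (5.1) at least

$$\frac1{\sqrt T}\Big(x+\frac12\int_y^x(v^2-y^2)\,dv\Big)=\frac{y(1+d^2/2)+d(1+d^2/6)}{\sqrt T}\ge\frac{x^2-y^2}{\sqrt{2T}}.$$

Here we used $1+d^2/2\ge\sqrt2\,d$ and $1+d^2/6\ge d/\sqrt2$. The sum over $i$ telescopes to $\sqrt{T/2}$.

For the upper bound put $\omega(t)=\sqrt{(T+1-t)/2}$ and draw $\theta$ uniformly from $[0,1)$. Start on a uniform arm. Until the first win, switch in round $t\ge2$ exactly when $[\omega(t),\omega(t-1))$ meets $\theta+\mathbb Z$. After a win, stay.

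The expected number of switches through round $u$ is at most $1+\omega(1)-\omega(u)$. Given $\theta$, the arm played in round $u$ is the losing one with probability $\frac12$. Let $\omega(u)-\zeta$ be the next point of $\theta+\mathbb Z$ below $\omega(u)$, so that $\mathbb E\zeta=\frac12$. Every round $t\ge u$ before the next scheduled switch satisfies $t-u=2(\omega(u)^2-\omega(t)^2)\le4\zeta\omega(u)$. Being on the losing arm thus costs at most $2+4\zeta\omega(u)$, including the last switch. The regret is at most $\omega(1)+2$. □

**Theorem 5.3** (The plateau)**.** *We have*

$$V_s^{\mathrm{sw}}(T)\le C\big(\sqrt{T\ln T}+T^{1/3}h^{2/3}\big).$$

*In particular, $V_s^{\mathrm{sw}}(T)\le C\sqrt{T\ln T}$ for $s\le2^{T^{1/4}}$.*

The idea is to split each arm's deviation from the forecast into a part shared with the other arm and a private part. The shared parts cancel in $D$. An arm's private part vanishes until that arm deviates, so the learner can wait for it without switching. Large private parts create variance, but one random probe finds them often enough to pay for it.

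*Proof.* Take $n=W$, $L=W^2$ and $\eta=2^{-14}/L$. We construct an $(\eta,36W)$-good experiment. Let $f$ be the majority forecast of $\mathcal V$ for the block. Define $\hat\Delta_w,\hat D,\hat G$ from $f$ as $\Delta_w,D,G$ are defined from $\ell$. We repeatedly use that

$$\ell\ne f\text{ somewhere in the block}\quad\Longrightarrow\quad\kappa\ge1.\tag{5.2}$$

*Case 1: $\hat G\ge16W$.* Track the whole block. Let $Z$ be the value of $D$ computed from the tracking forecasts, and let $\beta=2Wk$. Then $|Z|+\beta\le3L$ and $|Z-D|\le e$, which give (E1) and (E2). Moreover,

$$(|Z|+\beta)^2\le3L(G+e+\beta),\qquad\mathrm{ex}\le-G/2+4W+2W\kappa.$$

So the left side of (E3) is at most $4W-G/4+11W\kappa$. If $\ell=f$ in the block, then $G\ge16W$. Otherwise $\kappa\ge1$. In both cases the bound is at most $15W\kappa$.

*Case 2: $\hat G<16W$.* Put $\rho_w(a)=\ell_w(a)-f_w(a)$, and define the private parts by

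$$y_w(a)=\rho_w(a)-\operatorname{median}\big(0,\rho_w(0),\rho_w(1)\big).$$

Also put $\delta_w=|\Delta_w-\hat\Delta_w|$ and $P=\sum_w\delta_w$. The median of three numbers lies between any two of them. Therefore

$$|y_w(a)|\le\min(|\rho_w(a)|,\delta_w),\qquad D=\hat D+\sum_wy_w(1)-\sum_wy_w(0).\tag{5.3}$$

Furthermore, $y_w(a)$ is 1-Lipschitz in each of $\rho_w(0)$ and $\rho_w(1)$.

Draw a uniform arm $a$. Independently, choose one of two routines with equal probabilities. The output is $Z=\hat D$, $\beta=0$ unless stated otherwise.

- *Watch.* Play $a$. If $\ell$ differs from $f$ on this arm, let $\tau$ be the first window in which it does, and track the windows after $\tau$. Let $\tilde y$ be $\sum_{w>\tau}y_w(a)$ computed with the tracking forecasts in place of $\ell$. In this event output $Z=\hat D+4(2a-1)\tilde y$ and $\beta=4W(1+2k)$.
- *Scout.* Play $a$, except for one uniformly random entry among the block's $2L$ entries. If that entry differs from $f$, track all later windows.

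Since $|\tilde y|\le L$ and $\beta\le12L$, we have $|Z|+\beta\le17L$. This gives (E1).

If the watched arm never differs from $f$, its private parts are all zero. Otherwise they vanish before $\tau$, and $|y_\tau(a)|\le W$, so

$$\Big|\tilde y-\sum_wy_w(a)\Big|\le W+e.$$

Each arm is watched with probability $\frac14$. Thus (5.3) and $\mathbb Ee=2W\,\mathbb Ek$ give (E2).

For (E3), first note that $\mathbb E\beta\le6W\kappa$ by (5.2), and that $|\tilde y|\le P+\min(e,L)$. Hence

$$(|Z|+\beta)^2\le4\big(256L+16P^2+16Le+12L\beta\big),$$

and so

$$4\mathbb E\beta+16\eta\,\mathbb E(|Z|+\beta)^2\le1+\frac{P^2}{16L}+25W\kappa.\tag{5.4}$$

It remains to bound the excess. By Lemma 3.2 and (5.2), watching costs at most $6W\kappa$ more in expectation than staying on $a$. Its excess is therefore at most $6W\kappa$.

The scout's decision to track does not depend on $a$. Window $w$ has at least $\delta_w$ entries that differ from $f$, so it triggers tracking with probability at least $\delta_w/(2L)$. In each later window $w'$, the better arm beats the average by $|\Delta_{w'}|/2$. The random entry costs at most 3. The scout's excess is thus at most

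$$3+6W\kappa-\frac1{4L}\sum_{w<w'}\delta_w|\Delta_{w'}|.$$

Since $|\Delta_{w'}|\ge\delta_{w'}-|\hat\Delta_{w'}|$ and $\delta_w\le2W$, the last sum is at least

$$\tfrac12P^2-WP-\hat GP\ge\tfrac12P^2-17WP.$$

By (5.2), $P\le2L\kappa$. So the scout's excess is at most $3+15W\kappa-P^2/(8L)$. Averaging the two routines gives

$$\mathrm{ex}\le2+11W\kappa-\frac{P^2}{16L}.$$

Adding (5.4) proves (E3).

Lemma 3.1 now gives $U(\mathcal F)\le C(W^2\ln T+T/W^2+Wh)$. Take $W=\big\lceil\min\{(T/\ln T)^{1/4},(T/h)^{1/3}\}\big\rceil$. □

For longer lists, tracking after every deviation is too expensive. The next experiment tracks rarely.

**Theorem 5.4** (Long lists)**.** $\ V_s^{\mathrm{sw}}(T)\le CT^{1/2}h^{1/6}\ln^{1/3}T$.

*Proof.* For any $n$ and $W$, put $L=nW$ and $\eta=1/(512nL)$. We construct an $(\eta,2W/n)$-good experiment with $\beta=0$.

With probability $\frac12$, choose arms $a',a$ and a window $j$ independently and uniformly. Play $a'$ before window $j$, and $a$ from that window on. Let $\varphi_w$ be the forecast loss of $a'$ in window $w$, by the majority of those members of $\mathcal V$ that agree with $\ell$ on $a'$ in the block's earlier windows. The learner knows $\varphi_j$, and outputs

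$$Z=4n(2a-1)\big(\ell_j(a)-\varphi_j\big).$$

With probability $1/(2n)$, track the whole block. With the remaining probability, play a uniform arm throughout. In these two cases output $Z=0$.

We have $|Z|\le4L$. The forecasts cancel on averaging over $a$, so $\mathbb EZ=D$. This proves (E1) and (E2).

Each window with $\ell_w(a')\ne\varphi_w$ at least halves the set used for forecasting, so there are at most $\kappa_{a'}$ such windows. Also

$$\sum_a(\ell_w(a)-\varphi_w)^2\le3(\ell_w(a')-\varphi_w)^2+2\Delta_w^2.$$

It follows that $\mathbb EZ^2\le4n(3W^2\kappa+2WG)$, that is,

$$16\eta\,\mathbb EZ^2\le\frac{3W\kappa}{8n}+\frac G{4n}.$$

When the experiment does not track, its arm in each round is uniform. Lemma 3.2 therefore gives

$$\mathrm{ex}\le\frac12+\frac1{2n}\Big(4n+2W\kappa-\frac G2\Big).$$

The terms in $G$ cancel, and (E3) follows.

By Lemma 3.1, $U(\mathcal F)\le C(n^2W\ln T+T/(nW)+Wh/n)$. If $s\ge\sqrt T$, then $\frac12\ln T\le h\le T$, and we take $W=\lceil\sqrt{T/h}\rceil$ and $n=\lceil(h/\ln T)^{1/3}\rceil$. If $s<\sqrt T$, use Proposition 5.1. □

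To leave the plateau, we turn the rounds of the construction in [5] into short bursts at unpredictable times.

**Theorem 5.5** (The plateau ends)**.** *For every integer $1\le m\le T/16$, some mixture on at most $(5T)^m$ matrices has switching-cost value at least $c(Tm)^{1/3}/\ln^{2/3}T$. Consequently, for $s\ge\sqrt T$,*

$$V_s^{\mathrm{sw}}(T)\ge c(Th)^{1/3}/\ln T.$$

*Proof.* Let $b=\lfloor\sqrt{T/(16m)}\rfloor$, and form $\lfloor T/b\rfloor$ consecutive slots of length $b$. Declare each slot *live* independently with probability $1/(4b)$, stopping once $m$ are live. Without the stopping rule the expected count is at least $2m$. Chebyshev's inequality shows that the event $E$ that $m$ slots are live has probability at least $1-2m/(m+1)^2\ge\frac12$.

Put $d=\lfloor\log_2m\rfloor+1$. For $1\le i\le m$, let $\pi(i)$ be $i$ minus the largest power of 2 dividing $i$. Set $Q_0=0$ and $Q_i=Q_{\pi(i)}+\xi_i$, with independent $\xi_i\sim N(0,1/(1024d))$. Each $Q_i$ has at most $d$ summands, so $\Pr(|Q_i|>\frac18)\le\frac1{16}$. Intervals $(\pi(i),i]$ of equal length are disjoint, so each integer lies in at most $d$ of these intervals.

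Choose a uniform arm $\chi$, and fix $0<\varepsilon\le\frac18$. Given $\chi$ and $Q$, let $X_i(a)$ be independent Bernoulli variables with means $\frac12+Q_i+\varepsilon\mathbf 1\{a=\chi\}$, clipped to $[\frac14,\frac34]$. Throughout the $i$th live slot, arm $a$ has loss $1-X_i(a)$. All other entries equal 1. At most $(4T+1)^m\le(5T)^m$ matrices occur.

Fix a deterministic learner. Let $S$ be its number of switches, and let $a_i$ be its first arm in the $i$th live slot.

*Switching inside a slot does not pay.* Call a slot *restless* if the learner, given its history at the start of the slot, would change arms inside it on seeing only losses. Let $N$ count the restless slots. Given the past, a slot is live with probability at most $1/(4b)$. A restless slot that is not live contains a switch, so $\mathbb ES\ge\frac34\mathbb EN$.

In the $i$th live slot the learner wins at most $bX_i(a_i)$ times, plus at most $b$ times if the slot is restless. These extra wins have total expectation at most $\frac14\mathbb EN\le\frac13\mathbb ES$. Comparing with arm $\chi$, the regret is at least

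$$\frac23\mathbb ES+b\,\mathbb E\sum_i\big(X_i(\chi)-X_i(a_i)\big),\tag{5.5}$$

where the sum is over the live slots. Condition on $\chi$, $Q$, the live slots and the earlier Bernoulli variables. These determine $a_i$. The $i$th summand then has nonnegative mean, which equals $\varepsilon$ if $a_i\ne\chi$ and $|Q_i|\le\frac18$.

*Information needs switches.* Form a transcript consisting of the set of live slots, followed by these data for each live slot in turn:

- the number $Y_i=Q_i+\varepsilon\mathbf 1\{a_i=\chi\}$;
- the bit $X_i(a_i)$;
- the bit $X_i(1-a_i)$, if the learner plays that arm in the slot.

This determines the learner's play. Let $P_0,P_1$ be the laws of the transcript for the two values of $\chi$.

Given the earlier transcript, $Y_i$ is Gaussian with variance $1/(1024d)$ under both laws. The two means differ by at most $2\varepsilon$. They agree unless $\pi(i)=0$ or $a_i\ne a_{\pi(i)}$. In those cases $(\pi(i),i]$ contains an index $j$ with $j=1$ or $a_j\ne a_{j-1}$. There are at most $S$ such $j$, and hence at most $dS$ such $i$.

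Given $Y_i$, the first bit has the same law under both hypotheses. The second bit is recorded at most $S$ times. Its two possible means lie in $[\frac14,\frac34]$ and differ by at most $2\varepsilon$, so it contributes at most $22\varepsilon^2$ to the relative entropy. By the chain rule,

$$\mathrm{KL}(P_x\|P_{1-x})\le(2048d^2+22)\,\varepsilon^2\,\mathbb E[S\mid\chi=x]\qquad(x=0,1).$$

If the total variation distance between $P_0$ and $P_1$ exceeds $\frac14$, Pinsker's inequality gives $\mathbb ES\ge c/(d\varepsilon)^2$. Otherwise, for every $i\le m$,

$$\Pr(E,\ a_i\ne\chi)\ge\tfrac12\big(\Pr(E)-\tfrac14\big)\ge\tfrac18,$$

and the second term of (5.5) is at least $bm\varepsilon(\frac18-\frac1{16})$. With $\varepsilon=\frac18(bmd^2)^{-1/3}$, both cases give regret at least $c(bm/d)^{2/3}$. Since $bm\ge\sqrt{Tm}/8$, the first claim follows.

For the second, take $m=\lfloor h/(16\log_2(5T))\rfloor$. If this is zero, the claim already follows from Proposition 5.1. □

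**Corollary 5.6** (Accurate certificates are large)**.** *Let $0<\alpha\le1$. Suppose that a mixture on at most $s$ matrices, where $s\ge2$ is arbitrary, has value at least $\alpha$ times the minimax regret at horizon $T$. Then $\log_2s\ge c\alpha^2T$ in the plain bandit game, and $\log_2s\ge c\alpha^6T/\ln^8T$ in the switching-cost game.*

*Proof.* We may assume $s\le2^T$. The lower bounds of Theorems 4.1 and 5.5 at size $2^T$ show that the two minimax regrets are at least $\sqrt T/5$ and $cT^{2/3}/\ln T$. Compare these with the upper bounds of Theorems 4.1 and 5.4 at size $s$. □

In particular, delayed commitment is not optimal at any sufficiently large horizon.

## 6. Related work

The certificates and the delayed-commitment family come from [8]. For unrestricted $[0,1]$ losses, the $T^{2/3}$ upper bound by blocking is due to Arora, Dekel and Tewari [1], and the lower bound up to logarithms is due to Dekel, Ding, Koren and Peres [5]. Gan [6] recently determined the order $(T/\log T)^{2/3}$. These bounds concern the unrestricted game and do not depend on the support of the adversary. The walk $Q$ and its information count in Theorem 5.5 are from [5]; the embedding into hidden bursts is what we add.

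Several other ingredients are borrowed. Majority forecasting is the halving algorithm (see Littlestone [11]), and random probing is the method of label-efficient prediction [3]. The appearance of $\sqrt T$ for short lists parallels apple tasting [7]. Subtracting a forecast from a loss estimate is standard [13]. Lemma 3.1 uses a form of the log-barrier method, as in Wei and Luo [15], with an optimistic bias in the spirit of [2]. Log-barrier methods with forecasts are also the natural route to Theorem 4.1 with an extra logarithm. Our proof instead uses the information-ratio method of Russo and Van Roy [14], with the square-root potential of Lattimore and Szepesvári [9].

Lipton and Young [10] show that near-optimal strategies in zero-sum games can have support logarithmic in the opponent's number of pure strategies. Here that number is doubly exponential in $T$, so their bound is exponential. Neyman and Okada [12] study players of bounded entropy in repeated games with observed actions. We know of no earlier bounds on switching-cost bandit regret in terms of the adversary's support size.

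## 7. Verification

The proofs use no computer calculation and have not been formalised. Beyond standard inequalities, they rely only on the minimax theorem and the chain rules for entropy and relative entropy. As a consistency check, the values $373/120$ and $2731/840$ reported in [8] for delayed commitment at $T=7$ and $T=8$ lie in the intervals of Proposition 5.2.

## 8. Open questions

The plateau ends at some $h$ between $T^{1/4}$ and $T^{1/2}$, up to logarithms, and we have not located it. Is $V_s^{\mathrm{sw}}(T)$ of order $\sqrt T+(Th)^{1/3}$, up to logarithms, throughout $\sqrt T\le s\le2^T$? We also do not know whether the factor $\sqrt{\ln T}$ in Theorem 5.3 is necessary, or whether a constant-factor certificate for the switching-cost game needs $2^{\Omega(T)}$ matrices.
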